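\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}

\title{Monge Problem on the Hilbert space $L^2(0,1)$\\ endowed with the law of a scalar diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathcal{P}}
\newcommand{\ee}{\varepsilon}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\maketitle

\begin{abstract}
Let $m$ be the law on $L^2(0,1)$ of the diffusion $dX=\sigma(X)\,dB$, $X_0=0$, where $\sigma$ is positive, Lipschitz and $C^2$ on $\R$. We prove that the Monge problem for the distance cost is solvable for all $m$-absolutely continuous marginals with finite first moment if and only if $\sigma$ is constant, which is the Gaussian case. If $\sigma$ is moreover analytic and not constant, two such marginals have a unique optimal coupling, and they have no optimal map whenever they are distinct and equivalent.
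\end{abstract}

\section{Introduction}

Let $(H,\|\cdot\|)$ be a separable Hilbert space, and let $\rho_0,\rho_1$ be Borel probability measures on $H$ with finite first moment. We study the \emph{Monge Problem} for the distance cost,
\begin{equation}\label{Monge}
\inf_{T_\#\rho_0=\rho_1}\int_H\|x-T(x)\|\,d\rho_0(x),
\end{equation}
where $T:H\to H$ is Borel. Nolot \cite{N2} obtained a minimizer when both marginals have finite entropy relative to a Gaussian measure with rapidly decreasing covariance eigenvalues. In $\R^n$ the Gaussian plays no particular role, since any absolutely continuous reference measure would do \cite{AP,CDP}. We show that in infinite dimension the result does not survive a small nonlinear change of the Gaussian measure, even a very natural one.

From now on $H=L^2(0,1)$. We fix a function
\[
\sigma:\R\to(0,\infty)\quad\text{of class $C^2$, with $\sigma'$ bounded,}
\]
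and we let $m$ be the law on $H$ of the solution of
\[
dX_t=\sigma(X_t)\,dB_t,\qquad X_0=0,\qquad 0\le t\le1 .
\]
We write $\P_1(m)$ for the set of probability measures $\rho\ll m$ with finite first moment.

\begin{theorem}\label{Main1}
Problem \eqref{Monge} has a solution for all $\rho_0,\rho_1\in\P_1(m)$ if and only if $\sigma$ is constant.

More precisely, if $\sigma$ is not constant, there is $g\in C_c^\infty(\R)$ with $|g|<1$ and $\int g(x(1))\,dm(x)=0$ such that, for every $\ee\in(0,1]$, problem \eqref{Monge} has no solution for
\[
\rho_0=m,\qquad d\rho_1(x)=\big(1+\ee g(x(1))\big)\,dm(x).
\]
\end{theorem}

Under a mild condition on $\sigma$ the failure is not confined to special pairs, and we can say exactly when an optimal map exists. Consider the Monge--Kantorovich problem
\begin{equation}\label{MK}
\min_{\Pi\in C(\rho_0,\rho_1)}\int_{H\times H}\|x-y\|\,d\Pi(x,y),
\end{equation}
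where $C(\rho_0,\rho_1)$ is the set of couplings. Its minimizers are called \emph{optimal couplings}. Put $I_\tau(x,y)=(1-\tau)x+\tau y$.

\begin{theorem}\label{Main2}
Assume in addition that $\sigma$ is $C^\infty$ and that $\sigma''$ has no zero of infinite order. This holds in particular if $\sigma$ is analytic and not constant. Let $\rho_0=f_0m$ and $\rho_1=f_1m$ belong to $\P_1(m)$.
\begin{enumerate}
\item[(i)] There is exactly one optimal coupling. For some Borel map $S$ it has the form
\[
\Pi=(\Id,\Id)_\#(\rho_0\wedge\rho_1)+(\Id,S)_\#(\rho_0-\rho_1)_+ .
\]
\item[(ii)] Problem \eqref{Monge} has a solution if and only if $m(\{0<f_1<f_0\})=0$. In particular it has no solution if $\rho_0$ and $\rho_1$ are distinct and equivalent.
\item[(iii)] For $0<\tau<1$ let $\rho_\tau=(I_\tau)_\#\Pi$. Then $\rho_\tau-\rho_0\wedge\rho_1$ is singular with respect to $m$. Hence $\Ent_m(\rho_\tau)=+\infty$ unless $\rho_0=\rho_1$.
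\end{enumerate}
\end{theorem}

For example, take the laws of
\[
dX_t=(1+\delta\sin X_t)\,dB_t\quad\text{and}\quad dY_t=dt+(1+\delta\sin Y_t)\,dB_t,\qquad X_0=Y_0=0 .
\]
For $\delta=0$ a translation solves \eqref{Monge}. For $0<|\delta|<1$ the two laws are distinct, and equivalent by Girsanov's theorem, so there is no solution. Yet if the two processes are observed at finitely many positive times, the resulting Euclidean problem has one.

\medskip

Let us recall what is known. In a Hilbert space, the costs $\|x-y\|^p$ with $p>1$ are treated in \cite{AGS}. For distance costs and Gaussian reference measures, Cavalletti \cite{Cav} solved the problem for the Cameron--Martin norm, using the theory of \cite{BC}. Nolot adapted this method to Sobolev norms on Wiener space \cite{N1}. In \cite{N2} he treated the Hilbert norm, by combining the approach of Champion and De Pascale with Ti\v{s}er's differentiation theorem \cite{Ti}. All three proofs rest on an optimal coupling whose interpolants are controlled by the reference measure. In \cite{N2} the control comes from convexity of the entropy. Part (iii) shows that for the diffusions of Theorem \ref{Main2} there is no such coupling between any two different measures of $\P_1(m)$.

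The existence half of Theorem \ref{Main1} is a variant of these arguments, and we include it to make the equivalence complete. Our contribution is the other half, together with Theorem \ref{Main2}. We know of no earlier result on \eqref{Monge} for diffusion laws with non-constant $\sigma$. The form of the coupling in (i) is the one found by Gangbo and McCann \cite{GM} for strictly \emph{concave} functions of the distance in $\R^n$. Here it is forced by the measure rather than by the cost.

\medskip

The mechanism is the following. For a $1$-Lipschitz function $u:H\to\R$, set
\[
\Gamma_u:=\{(x,y)\in H\times H:\ u(x)-u(y)=\|x-y\|\}.
\]
Every optimal coupling is concentrated on such a set. We prove that two paths coupled inside $\Gamma_u$ have, at small scales, the same driving noise. If three paths $x$, $y=(1-\lambda)x+\lambda z$ and $z$ lie on one transport ray, comparing their small increments then gives
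\[
\sigma(y(t))=(1-\lambda)\sigma(x(t))+\lambda\sigma(z(t)).
\]
This is a severe constraint when $\sigma$ is not affine. On the other hand, an optimal map between distinct equivalent measures produces three such paths, namely $x$, $T(x)$ and $T(T(x))$.

Driving two scalar diffusions by the same noise is known to be optimal among couplings that respect the filtrations, by the work of Bion-Nadal and Talay \cite{BT} and of Backhoff-Veraguas, K\"allblad and Robinson \cite{BKR}. The couplings in \eqref{MK} need not respect any filtration, so stochastic calculus cannot be applied to the pair. We replace it by resampling both paths on a randomly shifted grid.

\medskip

The resampling is carried out in Section 2. Section 3 collects the facts we need from optimal transport. Section 4 studies triples of paths on a ray. In Section 5 we prove the two theorems and end with some comments, including an elementary example built on the Gaussian measures of \cite{N2}.

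\section{Quadratic variation along transport rays}

Let $\Omega$ be the space of continuous functions on $[0,1]$ vanishing at $0$. It is a Borel subset of $H$, and its Borel sets are the same for $\|\cdot\|$ and for $\|\cdot\|_\infty$. Let $\gamma$ be the Wiener measure on $\Omega$.

Since $\sigma$ grows at most linearly, the solution of $\varphi'=\sigma\circ\varphi$, $\varphi(0)=0$, is an increasing $C^3$ diffeomorphism of $\R$. Define the bijection $\Phi:\Omega\to\Omega$ by $\Phi(w)=\varphi\circ w$. It\^o's formula gives the Lamperti transform
\[
\varphi^{-1}(X_t)=B_t-\frac12\int_0^t\sigma'(X_s)\,ds .
\]
The drift is bounded, so by Girsanov's theorem
\begin{equation}\label{Lamperti}
m\ \text{ is equivalent to }\ \Phi_\#\gamma .
\end{equation}
In particular $m$ has no atoms, and the law of $x(1)$ under $m$ is equivalent to Lebesgue measure.

Throughout, $h=1/n$ with $n\to\infty$. For $w\in\Omega$ we write
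\[
\Delta_hw(s)=w(s+h)-w(s),\qquad Q_h(w)=\frac1h\int_0^{1-h}(\Delta_hw(s))^2\,ds .
\]

\begin{lemma}\label{QV}
Let $w$ be a random element of $\Omega$ whose law is absolutely continuous with respect to $\gamma$. Let $a$ be any random element of $C[0,1]$ on the same probability space. Then
\[
\int_0^{1-h}a(s)\Big(\frac{(\Delta_hw(s))^2}{h}-1\Big)ds\longrightarrow0\quad\text{in probability.}
\]
If the law of $w$ is at most $M\gamma$ and $\|a\|_\infty\le M$ for a constant $M$, the convergence holds in $L^1$.
\end{lemma}

\begin{proof}
Under $\gamma$, the variables $Y_s=h^{-1}(\Delta_hw(s))^2-1$ are centered with variance $2$, and $Y_s,Y_{s'}$ are independent when $|s-s'|\ge h$. So the integral of $Y$ over any subinterval of $[0,1-h]$ has second moment at most $4h$. Convergence in probability is preserved under an absolutely continuous change of measure. Therefore $Q_h(w)\to1$ in probability, and the claim holds when $a$ is replaced by the random step function $a_N(s)=a(\lfloor Ns\rfloor/N)$. This replacement changes the integral by at most $\|a-a_N\|_\infty(Q_h(w)+1)$, and we let $N\to\infty$. Under the additional assumptions the integrals are bounded in $L^2$, hence uniformly integrable.
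\end{proof}

The next proposition is our main tool. It assumes no adaptedness.

\begin{proposition}\label{Sync}
Let $u:H\to\R$ be $1$-Lipschitz. Let $w_1,w_2$ be random elements of $\Omega$ whose laws are absolutely continuous with respect to $\gamma$, and suppose that $(\Phi(w_1),\Phi(w_2))\in\Gamma_u$ almost surely. Then $Q_h(w_1-w_2)\to0$ in probability.
\end{proposition}

\begin{proof}
\emph{Step 1: localization.}
Let $p_i$ be the density of the law of $w_i$. As $R\to\infty$, the events
\[
\big\{p_i(w_i)\le R\text{ and }\|w_i\|_\infty\le R\text{ for }i=1,2,\quad \|\Phi(w_1)-\Phi(w_2)\|\ge1/R\big\}
\]
increase to $\{w_1\ne w_2\}$ up to a null set. It is enough to prove the result conditionally on each of them. We condition on one, and denote again by $p_i$ the new densities, which are bounded.

For the rest of this proof we modify $\varphi$ outside $[-R-1,R+1]$ so that it becomes a $C^3$ function with compact support. Then $U(v):=u(\varphi\circ v)$ is bounded and Lipschitz on $H$. Put
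\[
c(r_1,r_2)=(\varphi(r_1)-\varphi(r_2))^2,\qquad C(v_1,v_2)=\int_0^1c(v_1(t),v_2(t))\,dt,\qquad Z=(w_1,w_2).
\]
The function $c$ is bounded, together with its derivatives up to order three. We have
\begin{equation}\label{Dual}
U(v_1)-U(v_2)\le\sqrt{C(v_1,v_2)}\quad\text{on }H\times H,\qquad\text{with equality at $Z$ almost surely.}
\end{equation}
The variable $C(Z)$ lies between two positive constants. The mixed derivative of $c$ is $c_{12}(r_1,r_2)=-2\varphi'(r_1)\varphi'(r_2)$. So there is a constant $\kappa>0$ such that almost surely
\begin{equation}\label{Kappa}
c_{12}(Z(s))\big/\sqrt{C(Z)}\le-\kappa\qquad\text{for all }s\in[0,1].
\end{equation}

\emph{Step 2: resampling cannot lower the cost by more than $o(h)$.}
Fix $\theta\in(0,h)$ and consider the grid
\[
0<\theta<\theta+h<\dots<\theta+(n-1)h<1 .
\]
Let $L$ be the operator of piecewise affine interpolation on this grid. Let $W$ be a Brownian motion independent of $Z$, and let $\beta=W-LW$. Thus $\beta$ consists of independent Brownian bridges, one on each cell. We give the same bridges to both paths:
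\[
\tilde w_i=Lw_i+\beta,\qquad \tilde Z=(\tilde w_1,\tilde w_2).
\]

Under $\gamma$, the path $w-Lw$ is independent of $Lw$ and has the law of $\beta$. Consequently
\begin{align*}
\E\,U(w_i)-\E\,U(\tilde w_i)&=\int p_i\,\big(U-\E_\gamma[U\,|\,L]\big)\,d\gamma\\
&=\int\big(p_i-\E_\gamma[p_i\,|\,L]\big)\big(U-\E_\gamma[U\,|\,L]\big)\,d\gamma .
\end{align*}
We estimate the two factors in $L^2(\gamma)$. The covariance of a Brownian bridge on an interval of length $l$ has eigenvalues $l^2/(\pi j)^2$, $j\ge1$. Hence the covariance operator of $\beta$ on $H$ has norm at most $h^2/\pi^2$. The Gaussian Poincar\'e inequality \cite{Bo} bounds the variance of a Lipschitz function by this norm times the square of its Lipschitz constant. Applied conditionally on $Lw$, it gives
\[
\big\|U-\E_\gamma[U\,|\,L]\big\|_{L^2(\gamma)}\le \mathrm{Lip}(U)\,h/\pi .
\]
Next, $\E\|\beta\|^2\le h/6$. So for every bounded Lipschitz function $F$ on $H$,
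\[
\big\|p_i-\E_\gamma[p_i\,|\,L]\big\|_{L^2(\gamma)}\le\|p_i-F\circ L\|_{L^2(\gamma)}\le\|p_i-F\|_{L^2(\gamma)}+\mathrm{Lip}(F)\sqrt h .
\]
Such functions are dense in $L^2(\gamma)$, so the left side tends to $0$ uniformly in $\theta$. It follows that $\E\,U(\tilde w_i)=\E\,U(w_i)+o(h)$, uniformly in $\theta$.

From now on $\theta$ is random, uniform on $(0,h)$ and independent of $(Z,W)$. By \eqref{Dual},
\[
\E\sqrt{C(\tilde Z)}\ \ge\ \E\,[U(\tilde w_1)-U(\tilde w_2)]\ =\ \E\sqrt{C(Z)}+o(h).
\]
Since $\sqrt b-\sqrt a\le(b-a)/(2\sqrt a)$ for $a>0$ and $b\ge 0$, we obtain
\begin{equation}\label{Lower}
\liminf_{h\to0}\ \frac1h\,\E\left[\frac{C(\tilde Z)-C(Z)}{\sqrt{C(Z)}}\right]\ge0 .
\end{equation}

\emph{Step 3: expansion of the new cost.}
In this step $O(h^{3/2})$ denotes a random variable whose $L^1$ norm is at most a constant times $h^{3/2}$. We use that $\E|Z(t)-Z(s)|^3\le K|t-s|^{3/2}$ for a constant $K$, which holds because the $p_i$ are bounded.

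Consider a cell $[s,s+h]$ of full length. Write $\Delta=(\Delta_1,\Delta_2)=Z(s+h)-Z(s)$ and $\mathbf 1=(1,1)$. For $r\in[0,1]$,
\[
\tilde Z(s+rh)=Z(s)+r\Delta+\beta(s+rh)\mathbf 1,
\]
where $\beta(s+rh)$ is a centered Gaussian variable with variance $hr(1-r)$. We expand $c$ to second order at $Z(s)$, and we evaluate $c$ and its derivatives at this point unless otherwise indicated. Averaging over $W$, we find
\[
\int_0^1\E_W\,c(\tilde Z(s+rh))\,dr=c+\tfrac12Dc(\Delta)+\tfrac16D^2c(\Delta,\Delta)+\tfrac h{12}D^2c(\mathbf 1,\mathbf 1)+O(h^{3/2}).
\]
In the same way,
\[
\tfrac12\big(c(Z(s))+c(Z(s+h))\big)=c+\tfrac12Dc(\Delta)+\tfrac14D^2c(\Delta,\Delta)+O(h^{3/2}).
\]
The first quantity minus the second equals $\frac1{12}A_h(s)+O(h^{3/2})$, uniformly in $s$, where
\begin{align*}
A_h(s)&:=h\,D^2c(\mathbf 1,\mathbf 1)-D^2c(\Delta,\Delta)\\
&=(c_{11}+c_{12})(h-\Delta_1^2)+(c_{22}+c_{12})(h-\Delta_2^2)+c_{12}(\Delta_1-\Delta_2)^2 .
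\end{align*}

We now multiply by $h$, sum over the full cells and average over $\theta$. For any integrable function $G$, the average of $h\sum_{j=0}^{n-2}G(\theta+jh)$ is $\int_0^{1-h}G$. The contribution of the full cells to $\E[C(\tilde Z)\,|\,Z]$ is therefore
\[
\frac12\int_0^{1-h}\big(c(Z(s))+c(Z(s+h))\big)\,ds+\frac1{12}\int_0^{1-h}A_h(s)\,ds+O(h^{3/2}).
\]
The first term equals $C(Z)-\frac h2c(Z(0))-\frac h2c(Z(1))+O(h^{3/2})$. The two end cells have mean length $h/2$, and they contribute $\frac h2c(Z(0))+\frac h2c(Z(1))+O(h^{3/2})$. The boundary terms cancel, and
\begin{equation}\label{Expansion}
\E[C(\tilde Z)\,|\,Z]-C(Z)=\frac1{12}\int_0^{1-h}A_h(s)\,ds+O(h^{3/2}).
\end{equation}

\emph{Step 4: conclusion.}
Divide \eqref{Expansion} by $h\sqrt{C(Z)}$ and take expectations. The first two terms of $A_h$ contribute $o(1)$, by Lemma \ref{QV} with $w=w_i$ and $a(s)=(c_{ii}+c_{12})(Z(s))/\sqrt{C(Z)}$. For the third term we use \eqref{Kappa}. This gives
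\[
\frac1h\,\E\left[\frac{C(\tilde Z)-C(Z)}{\sqrt{C(Z)}}\right]\le-\frac\kappa{12}\,\E\,Q_h(w_1-w_2)+o(1).
\]
Together with \eqref{Lower}, this shows that $\E\,Q_h(w_1-w_2)\to0$.
\end{proof}

\section{Reminders from optimal transport}

The first two statements below are standard \cite[Chapters 4 and 5]{Vi}. The third is a theorem of Pratelli \cite{Pr}.

\begin{proposition}\label{Recall}
Let $\rho_0,\rho_1$ be probability measures with finite first moment on a separable Hilbert space.
\begin{enumerate}
\item[(a)] The optimal couplings form a nonempty, convex and weakly compact set. All of them are concentrated on $\Gamma_u$ for some $1$-Lipschitz function $u$.
\item[(b)] If $u$ is $1$-Lipschitz and some coupling is concentrated on $\Gamma_u$, then the optimal couplings are exactly the couplings concentrated on $\Gamma_u$.
\item[(c)] If $\rho_0$ has no atoms, then \eqref{Monge} and \eqref{MK} have the same value. So $T$ solves \eqref{Monge} if and only if $(\Id,T)_\#\rho_0$ is an optimal coupling of $\rho_0$ and $\rho_1$.
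\end{enumerate}
\end{proposition}

The triangle inequality and its equality case give two properties of $\Gamma_u$:
\begin{align}
(x,y),(y,z)\in\Gamma_u\ &\Longrightarrow\ (x,z)\in\Gamma_u\text{ and }y\in[x,z],\label{R1}\\
(x,z)\in\Gamma_u\text{ and }y\in[x,z]\ &\Longrightarrow\ (x,y),(y,z)\in\Gamma_u.\label{R2}
\end{align}
The usual differentiability argument shows that almost no point is the origin of two rays.

\begin{lemma}\label{OneRay}
Let $u:H\to\R$ be $1$-Lipschitz. For $m$-almost every $x$, the set $\{y:(x,y)\in\Gamma_u\}$ is contained in a half-line issued from $x$.
\end{lemma}

\begin{proof}
Let $\mathcal K\subset C_c^\infty(0,1)$ be countable and dense in $H$. For $w\in\Omega$ and $k\in\mathcal K$, the function $r\mapsto u(\Phi(w+rk))$ is locally Lipschitz, hence differentiable almost everywhere. By the theorems of Fubini and Cameron--Martin, for $\gamma$-almost every $w$ it is differentiable at $r=0$ for all $k\in\mathcal K$.

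Fix such a $w$, put $x=\Phi(w)$, and let $(x,y)\in\Gamma_u$ with $y\ne x$. The function
\[
r\mapsto\|\Phi(w+rk)-y\|-u(\Phi(w+rk))
\]
is minimal at $0$. Therefore
\[
\Big\langle\frac{x-y}{\|x-y\|},(\sigma\circ x)\,k\Big\rangle=\frac d{dr}\Big|_{r=0}u(\Phi(w+rk)).
\]
The right side does not depend on $y$, and the functions $(\sigma\circ x)k$ are dense in $H$. So the direction of $x-y$ does not depend on $y$. We conclude by \eqref{Lamperti}.
\end{proof}

The last lemma is needed only for constant $\sigma$. It is a weak form of \cite[Theorem 2.5]{N2}.

\begin{lemma}\label{Entropy}
Suppose that $m$ is Gaussian. Let $\mu,\nu\le Mm$ be probability measures with bounded supports. Then some optimal coupling $\hat\Pi$ of $\mu$ and $\nu$ satisfies $\Ent_m((I_\tau)_\#\hat\Pi)\le\log M$ for all $\tau\in[0,1]$.
\end{lemma}

\begin{proof}
For $p>1$, the entropy relative to a log-concave probability measure on a separable Hilbert space is geodesically convex for the $p$-Wasserstein distance \cite[Theorem 9.4.11]{AGS}. So some coupling $\Pi_p$ that is optimal for $\|x-y\|^p$ satisfies the stated bound. Let $\hat\Pi$ be a weak limit point of $\Pi_p$ as $p\downarrow1$. The costs converge uniformly on bounded sets, so $\hat\Pi$ is optimal for the distance. The bound passes to the limit by lower semicontinuity of the entropy.
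\end{proof}

\section{Structure of the transport rays}

\begin{definition}\label{Triple}
An \emph{aligned triple} for $m$ is a random triple $(x,y,z)$ such that:
\begin{itemize}
\item the laws of $x$, $y$ and $z$ are absolutely continuous with respect to $m$;
\item for some deterministic $1$-Lipschitz function $u$, almost surely $(x,y)\in\Gamma_u$, $(y,z)\in\Gamma_u$, $x\ne y$ and $y\ne z$.
\end{itemize}
\end{definition}

By \eqref{R1}, an aligned triple satisfies $y=(1-\lambda)x+\lambda z$ for a random $\lambda\in(0,1)$. For a continuous function $G:\R\to\R$, consider the property
\begin{equation}\label{Affine}
\text{almost surely, for all }t\in[0,1],\qquad G(y(t))=(1-\lambda)G(x(t))+\lambda G(z(t)).
\end{equation}

\begin{proposition}\label{Derive}
Let $(x,y,z)$ be an aligned triple for $m$. If $G\in C^1(\R)$ satisfies \eqref{Affine}, then so does $\sigma G'$. In particular $\sigma$ satisfies \eqref{Affine}.
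\end{proposition}

\begin{proof}
Write $(x,y,z)=(\Phi(w_1),\Phi(w_2),\Phi(w_3))$ and $(\lambda_1,\lambda_2,\lambda_3)=(1-\lambda,-1,\lambda)$. By \eqref{Lamperti} and Proposition \ref{Sync}, $Q_h(w_2-w_i)\to0$ in probability for each $i$.

Let $F=G\circ\varphi$, so that $F'=(\sigma G')\circ\varphi$. We know that $\sum_i\lambda_iF(w_i)=0$, and we must show that the continuous function $a=\sum_i\lambda_iF'(w_i)$ vanishes. Since $F'$ and the paths are continuous,
\[
\Delta_h(F\circ w_i)=\big(F'(w_i)+r_{i,h}\big)\Delta_hw_i,\qquad\text{with }\|r_{i,h}\|_\infty\to0\text{ almost surely.}
\]
Multiplying by $\lambda_i$ and summing, we get
\[
a\,\Delta_hw_2=\sum_i\lambda_iF'(w_i)\,\Delta_h(w_2-w_i)-\sum_i\lambda_i\,r_{i,h}\,\Delta_hw_i .
\]
Hence
\[
\Big(\frac1h\int_0^{1-h}a^2(\Delta_hw_2)^2\,ds\Big)^{1/2}\le\sum_i\|F'(w_i)\|_\infty\,Q_h(w_2-w_i)^{1/2}+\sum_i\|r_{i,h}\|_\infty\,Q_h(w_i)^{1/2}.
\]
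The right side tends to $0$ in probability. By Lemma \ref{QV}, the left side tends to $\|a\|$ in probability. So $a=0$ almost surely. The last assertion is the case $G(r)=r$.
\end{proof}

\begin{corollary}\label{NoTriple}
Under the assumptions of Theorem \ref{Main2}, there is no aligned triple for $m$.
\end{corollary}

\begin{proof}
Suppose that $(x,y,z)$ is one. Define $G_1=\sigma$ and $G_{k+1}=\sigma G_k'$. By Proposition \ref{Derive}, we can fix a realization for which the identity in \eqref{Affine} holds for every $G_k$.

Let $t_*=\inf\{t:x(t)\ne z(t)\}$. The paths are continuous and start from the same point, so $x(t_*)=z(t_*)=:\xi$. Choose $t_j\to t_*$ with $x(t_j)\ne z(t_j)$. The points of the graph of $G_k$ above the three distinct numbers $x(t_j),y(t_j),z(t_j)$ are collinear. By Rolle's theorem, $G_k''$ has a zero between $x(t_j)$ and $z(t_j)$. Letting $j\to\infty$ gives
\[
G_k''(\xi)=0\qquad\text{for all }k\ge1 .
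\]
Let $N\ge1$ be the order of the zero of $G_1''=\sigma''$ at $\xi$, which is finite by assumption. We have
\[
G_{k+1}''=\sigma G_k'''+2\sigma'G_k''+\sigma''G_k' .
\]
Suppose that $G_k''$ vanishes at $\xi$ to order exactly $l$, with $1\le l\le N$. The first term on the right then has order exactly $l-1$, because $\sigma>0$. The other two have order at least $l$. So the order drops by one at each step, and $G_{N+1}''(\xi)\ne0$. This is a contradiction.
\end{proof}

The next lemma holds for any reference measure on a separable Hilbert space.

\begin{lemma}\label{Stay}
Suppose that there is no aligned triple for $m$. Let $\Pi$ be an optimal coupling of $\rho_0=f_0m$ and $\rho_1=f_1m$ in $\P_1(m)$, and let $\Pi'$ be its restriction to $\{x\ne y\}$. Then the marginals of $\Pi'$ are $(\rho_0-\rho_1)_+$ and $(\rho_1-\rho_0)_+$, and
\[
\Pi-\Pi'=(\Id,\Id)_\#(\rho_0\wedge\rho_1).
\]
In particular $\Pi$ is not induced by a map if $m(\{0<f_1<f_0\})>0$.
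\end{lemma}

\begin{proof}
Let $\mu,\nu$ be the marginals of $\Pi'$, so that $\mu-\nu=\rho_0-\rho_1$. Suppose that $\eta=\mu\wedge\nu$ is not zero. Draw $y$ according to $\eta/\eta(H)$. Then draw $x$ according to $\Pi'$ conditioned on its second coordinate being $y$, and $z$ according to $\Pi'$ conditioned on its first coordinate being $y$. The laws of $(x,y)$ and $(y,z)$ are both at most $\Pi'/\eta(H)$. By Proposition \ref{Recall}(a), $(x,y,z)$ is an aligned triple, which is excluded.

Hence $\mu\perp\nu$, and the formulas follow from the uniqueness of the Jordan decomposition. At almost every $x$ with $0<f_1(x)<f_0(x)$, the conditional law of $\Pi$ given $x$ assigns the mass $f_1(x)/f_0(x)\in(0,1)$ to $\{x\}$. So it is not a Dirac mass.
\end{proof}

\section{Proofs of the main theorems and comments}

\begin{proof}[Proof of Theorem \ref{Main2}]
By Corollary \ref{NoTriple} there is no aligned triple. Let $\Pi$ be an optimal coupling, concentrated on $\Gamma_u$, and let $\Pi'$ be as in Lemma \ref{Stay}. We may assume that $\rho_0\ne\rho_1$, so that $\Pi'\neq0$.

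(i) Draw $x$ according to the normalized first marginal of $\Pi'$. Then draw $y$ and $z$ independently according to $\Pi'$ conditioned on $x$. If $\Pi'$ is not induced by a map, then $y\ne z$ with positive probability. By Lemma \ref{OneRay} and symmetry, $y$ then lies strictly between $x$ and $z$ with positive probability. Conditioning on this event and using \eqref{R2}, we obtain an aligned triple, which is impossible. So $\Pi'$ is induced by a map $S$, and Lemma \ref{Stay} gives the formula for $\Pi$. The average of two optimal couplings is optimal, so it also has this form. Their maps $S$ therefore agree $(\rho_0-\rho_1)_+$-almost everywhere, which proves uniqueness.

(ii) By Proposition \ref{Recall}(c), problem \eqref{Monge} has a solution exactly when $\Pi$ is induced by a map. By Lemma \ref{Stay}, this requires $m(\{0<f_1<f_0\})=0$. Conversely, if this set is null, then $\Pi$ is induced by the map equal to $S$ on $\{f_1=0\}$ and to the identity elsewhere. If $\rho_0$ and $\rho_1$ are distinct and equivalent, then $\{f_1<f_0\}$ has positive measure and $f_1>0$ almost everywhere on it.

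(iii) We have $\rho_\tau-\rho_0\wedge\rho_1=(I_\tau)_\#\Pi'$. If this measure is not singular, its restriction to some Borel set $A$ is nonzero and absolutely continuous with respect to $m$. Draw $(x,z)$ according to $\Pi'$ conditioned on $\{I_\tau\in A\}$. By \eqref{R2}, $(x,I_\tau(x,z),z)$ is an aligned triple, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main1} when $\sigma$ is not constant]
A positive affine function on $\R$ is constant. So there is a bounded interval $J=(a,b)$ on which $\sigma''$ does not vanish. Put $e(x)=x(1)$. Choose a nonzero $g\in C_c^\infty(J)$ with $|g|<1$ and $\int g\circ e\,dm=0$, and let $\rho_1=(1+\ee\, g\circ e)m$. Both $m$ and $\rho_1$ have finite first moment, since $\sigma$ is Lipschitz.

Suppose that $T$ solves \eqref{Monge}. Since $T_\#m=\rho_1$ is equivalent to $m$, a Borel set is $m$-null if and only if its preimage under $T$ is. In particular $Tx$ and $T^2x$ have absolutely continuous laws under $m$. By Proposition \ref{Recall}, there is a $1$-Lipschitz $u$ such that $(x,Tx)$ and $(Tx,T^2x)$ belong to $\Gamma_u$ for $m$-almost every $x$. All inclusions below are understood up to $m$-null sets.

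Let $D=\{x:e(Tx)>e(x)\}$. If $Tx\in D$, then $T^2x\ne Tx$, and hence $Tx\ne x$. By \eqref{R1}, $Tx-x$ is then a positive multiple of $T^2x-Tx$, so $x\in D$. Thus
\begin{equation}\label{Backward}
T^{-1}(D)\subset D .
\end{equation}

We first show that $e>a$ almost everywhere on $D$. For a rational $q<a$, let $D_q=D\cap\{e\le q\}$. By \eqref{Backward}, $T^{-1}(D_q)\subset D_q$. Moreover $m(T^{-1}(D_q))=\rho_1(D_q)=m(D_q)$, because $g\circ e=0$ on $D_q$. So the two sets coincide, and $\{x:e(x)\le q<e(Tx)\}$ is null. The union of these null sets over $q$ is $D\cap\{e<a\}$, and $\{e=a\}$ is null as well.

Next suppose that $V=D\cap\{e<b\}$ has positive measure. Then so does $T^{-2}(V)$. By \eqref{Backward} and the previous paragraph, almost every $x\in T^{-2}(V)$ satisfies
\[
a<e(x)<e(Tx)<e(T^2x)<b .
\]
If $x$ is drawn according to $m$ conditioned on $T^{-2}(V)$, then $(x,Tx,T^2x)$ is an aligned triple. Proposition \ref{Derive} at $t=1$ gives three distinct collinear points on the graph of $\sigma$ above $J$. This is impossible, so $V$ is null.

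We have shown that $e(Tx)\le e(x)$ almost everywhere on $\{e<b\}$. The same argument with the order of $\R$ reversed shows that $e(Tx)\ge e(x)$ almost everywhere on $\{e>a\}$. Therefore, almost everywhere, $e(Tx)=e(x)$ if $e(x)\in J$, and $e(Tx)\notin J$ if $e(x)\notin J$. So $e_\#\rho_1$ and $e_\#m$ have the same restriction to $J$. Since $e_\#m$ is equivalent to Lebesgue measure, $g=0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main1} when $\sigma$ is constant]
Now $m$ is Gaussian. We combine a secondary variational problem, as in \cite{AP,N2}, with the evolution argument of \cite{BC,Cav}.

Let $\rho_i=f_im\in\P_1(m)$, let $u$ be given by Proposition \ref{Recall}(a), and put $\alpha(v)=\sqrt{1+\|v\|^2}$. Choose $\Pi$ minimizing $\int\alpha(x-y)\,d\Pi$ among optimal couplings. Then $\Pi$ is a minimizer, with finite value, for the lower semicontinuous cost equal to $\alpha(x-y)$ on $\Gamma_u$ and to $+\infty$ elsewhere. Such a minimizer is concentrated on a Borel set $\Gamma\subset\Gamma_u$ that is cyclically monotone for this cost \cite[Theorem 6.1.4]{AGS}.

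Write $\Pi=\rho_0(dx)\Pi_x(dy)$. Let $H_0$ be a Borel set of full $\rho_0$-measure on which the conclusion of Lemma \ref{OneRay} holds and $\Pi_x$ is concentrated on $\{y:(x,y)\in\Gamma\}$. For $x\in H_0$, the function $u$ is injective on this last set. Suppose that $\Pi$ is not induced by a map. Then for some rational $q$ the set
\[
A=\{x\in H_0:\ \Pi_x(\{u>q\})>0\text{ and }\Pi_x(\{u<q\})>0\}
\]
has positive $\rho_0$-measure. Note that $u>q$ on $A$.

We claim that no two distinct points $x',x\in A$ satisfy $(x',x)\in\Gamma_u$. Otherwise choose $(x,y),(x',y')\in\Gamma$ with $u(y)>q>u(y')$. By \eqref{R1} and the choice of $H_0$, the points $x,y,y'$ lie on one half-line issued from $x'$, at distances $0<r_1\le r_2<r_3$. By \eqref{R2}, the pairs $(x',y)$ and $(x,y')$ belong to $\Gamma_u$. Exchanging the targets replaces the lengths $r_2-r_1$ and $r_3$ by $r_2$ and $r_3-r_1$. The new lengths have the same sum as the old ones and lie strictly between them. As $r\mapsto\sqrt{1+r^2}$ is strictly convex, this contradicts the cyclical monotonicity of $\Gamma$, and the claim follows.

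For $R$ large, restrict $\Pi$ to the set
\[
\{(x,y):\ x\in A,\ u(y)<q,\ \max(f_0(x),f_1(y),\|x\|,\|y\|)\le R\}
\]
and normalize. The marginals $\mu,\nu$ of this measure satisfy the assumptions of Lemma \ref{Entropy} for some $M$. Let $\hat\Pi$ be the coupling given by that lemma, and let $\mu_\tau=(I_\tau)_\#\hat\Pi$. By Proposition \ref{Recall}(b), $\hat\Pi$ is concentrated on $\Gamma_u$. Moreover $x\in A$ and $u(x)>q>u(y)$ hold $\hat\Pi$-almost surely. The claim and \eqref{R2} then give $\mu_\tau(A)=0$ for $0<\tau<1$.

Let $0<\delta<1$, and take an open set $O\supset A$ with $m(O\setminus A)\le\delta$. For a Borel set $E$ with $m(E)\le\delta$, the entropy inequality gives $\mu_\tau(E)\log(1/\delta)\le\Ent_m(\mu_\tau)+\log2$. Since $\mu_\tau\to\mu$ weakly as $\tau\to0$,
\[
1=\mu(O)\le\liminf_{\tau\to0}\mu_\tau(O\setminus A)\le\frac{\log(2M)}{\log(1/\delta)} .
\]
This is false for small $\delta$. Hence $\Pi$ is induced by a map, and this map solves \eqref{Monge}.
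\end{proof}

\medskip

We close with some comments.

\medskip

The Wiener measure does not satisfy the eigenvalue condition of \cite{N2}. One might hope that Gaussian measures with faster decay are more robust under perturbation. The following elementary example shows that they are not.

\begin{proposition}
Let $\gamma_0$ be any nondegenerate Gaussian measure on an infinite dimensional separable Hilbert space, and let $\ee>0$. There is an analytic diffeomorphism $\Psi$, with $\Psi-\Id$ $\ee$-Lipschitz and taking values in a line, such that \eqref{Monge} has no solution between any two distinct equivalent measures of $\P_1(\Psi_\#\gamma_0)$.
\end{proposition}

\begin{proof}
The measure $\gamma_0$ is carried by a linear subspace $E$ that is a countable union of compact sets. By Baire's theorem there is a unit vector $k\notin E$. Let $P$ be the orthogonal projection onto $k^\perp$, let $\alpha$ be as above, and set $\Psi(x)=x+\ee\alpha(Px)k$. Its inverse is $x\mapsto x-\ee\alpha(Px)k$.

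Suppose that $\Psi(y)=(1-\lambda)\Psi(x)+\lambda\Psi(z)$, with $x,y,z\in E$ and $0<\lambda<1$. Since $E\cap\R k=\{0\}$, we get
\[
y=(1-\lambda)x+\lambda z\qquad\text{and}\qquad\alpha(Py)=(1-\lambda)\alpha(Px)+\lambda\alpha(Pz).
\]
Strict convexity of $\alpha$ gives $Px=Pz$. Then $x-z\in E\cap\R k$, so $x=z$. Thus $\Psi(E)$ contains no three distinct collinear points, and there is no aligned triple for $\Psi_\#\gamma_0$. We conclude by Lemma \ref{Stay} and Proposition \ref{Recall}(c).
\end{proof}

Equivalently, one can keep the Gaussian measure and replace the cost by the flat Riemannian distance $\|\Psi(x)-\Psi(y)\|$. In finite dimension, the theorem of Feldman and McCann \cite{FM} provides optimal maps for Riemannian distances between compactly supported densities. The theorem of \cite{N2} has no such extension.

\medskip

When $\sigma$ is bounded, $\Phi$ is Lipschitz for the norm of $H$. The measure $\Phi_\#\gamma$, which has the same null sets as $m$, then inherits the logarithmic Sobolev inequality from $\gamma$. This inequality is therefore no substitute for convexity of the entropy in the Monge problem.

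\medskip

The additional assumption in Theorem \ref{Main2} is used only in Corollary \ref{NoTriple}. By Proposition \ref{Derive}, it can be replaced by strict convexity of $\sigma$. We do not know whether it is enough that $\sigma$ be affine on no interval. We have also left open the case of vector-valued diffusions, and that of geometric Brownian motion, whose coefficient is affine on a half-line so that \eqref{Affine} gives no obstruction.

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{AP} L. Ambrosio and A. Pratelli, Existence and stability results in the $L^1$ theory of optimal transportation, in \emph{Optimal Transportation and Applications}, Lecture Notes in Math. 1813, Springer, 2003, 123--160.

\bibitem{BKR} J. Backhoff-Veraguas, S. K\"allblad and B. A. Robinson, Adapted Wasserstein distance between the laws of SDEs, arXiv:2209.03243.

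\bibitem{BC} S. Bianchini and F. Cavalletti, The Monge problem for distance cost in geodesic spaces, \emph{Comm. Math. Phys.} 318 (2013), 615--673.

\bibitem{BT} J. Bion-Nadal and D. Talay, On a Wasserstein-type distance between solutions to stochastic differential equations, \emph{Ann. Appl. Probab.} 29 (2019), 1609--1639.

\bibitem{Bo} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.

\bibitem{Cav} F. Cavalletti, The Monge problem in Wiener space, \emph{Calc. Var. Partial Differential Equations} 45 (2012), 101--124.

\bibitem{CDP} T. Champion and L. De Pascale, The Monge problem in $\R^d$, \emph{Duke Math. J.} 157 (2011), 551--572.

\bibitem{FM} M. Feldman and R. J. McCann, Monge's transport problem on a Riemannian manifold, \emph{Trans. Amer. Math. Soc.} 354 (2002), 1667--1697.

\bibitem{GM} W. Gangbo and R. J. McCann, The geometry of optimal transportation, \emph{Acta Math.} 177 (1996), 113--161.

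\bibitem{N1} V. Nolot, Optimal transport on the classical Wiener space with different norms, arXiv:1111.1938.

\bibitem{N2} V. Nolot, Monge Problem on infinite dimensional Hilbert space endowed with suitable Gaussian measure, arXiv:1403.4755.

\bibitem{Pr} A. Pratelli, On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43 (2007), 1--13.

\bibitem{Ti} J. Ti\v{s}er, Differentiation theorem for Gaussian measures on Hilbert space, \emph{Trans. Amer. Math. Soc.} 308 (1988), 655--666.

\bibitem{Vi} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\end{thebibliography}

\end{document}
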